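# A Short Proof of Saddle Point Conditions and Error Bounds for Vector Quasi-Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mastroeni proved that, under generalized subconvexlikeness, a quasi relatively weak solution of a vector quasi-equilibrium problem yields a nontrivial saddle point of the Lagrangian, provided that the image space is finite dimensional, or the cones have interior points, or a quasi interior condition holds. We derive this theorem, together with its finite dimensional refinement under a Slater condition, from two elementary inclusions and one classical separation. Their gap function and their error bound under strong monotonicity then follow briefly, in Banach spaces whose dual cones have weakly\* compact bases. For the gap function we impose the Slater condition on the whole domain, and an example shows that imposing it only at the solutions is not enough.

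**Keywords:** Quasi-equilibrium problems, Image space analysis, Proper separation, Quasi relative interior

**AMS subject classification:** 90C29, 90C46

## 1 Introduction

Image space analysis [1] expresses optimality as the disjointness of two sets and obtains multipliers by separating them. It was applied to the vector quasi-equilibrium problem (for short, VQEP) in [2–4]. Li and Mastroeni [5] weakened the convexity hypothesis to generalized subconvexlikeness in the sense of [6]. Their main results are a saddle point theorem [5, Theorem 3.2], a finite dimensional version with a nonzero objective multiplier [5, Theorem 3.3], and an application to gap functions and error bounds [5, Theorem 4.1].

In [5], the first result rests on two image convexity theorems from [7] and on the calculus of quasi relative interiors. The second has a separate proof, which convexifies the image, computes the relative interior of a difference of sets, and selects a supporting hyperplane with its normal in a prescribed subspace. The third also needs a sufficiency theorem and a further result from [7].

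Our aim is to replace these arguments by a single short one. The set which the hypothesis declares convex lies in the cone generated by the extended image, and is dense in it. We therefore separate this set itself from the origin. In finite dimension, or for cones with interior points, the separation is proper, and so the same functional has a nonzero objective component under the Slater condition. We also observe that the bases used to define the gap function force the cones to have interior points, which removes the case distinction in [5, Theorem 4.1]. No result of [5] or [7] is used.

The ingredients are known, and the contribution is the shorter derivation. Separating and then excluding a zero multiplier is the classical scheme, and passing to closures is customary for convexlike maps (see, for example, [8], and [9, Lemma 4.1], where both cones have interior points). The description of the quasi relative interior by linear functionals comes from [10]; see also [11, formula (8)]. For its use in regularity and saddle point conditions we refer to [12–15]. The argument of Lemma 3.1 (ii) below appears in the proof of [5, Theorem 3.4 (ii)], where properness is an additional assumption.

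Three points in the printed statements of [5] need care: the sign of the cone in the convexity hypothesis, the exclusion of the ordering cone $\{\mathbf 0\}$, and the set on which the Slater condition is required. In each case we follow what the proofs in [5] use, and we show by an example that the other reading gives a false statement.

Section 2 fixes the setting, Section 3 proves the saddle point theorems, and Section 4 treats the gap function and the error bound.

## 2 Preliminary Results

All spaces are real Hausdorff locally convex spaces. For a subset $M$ of such a space $W$, put $\operatorname{cone}M:=\bigcup_{t\ge0}tM$ and $M^*:=\{\xi\in W^*:\xi\ge0\text{ on }M\}$. A *functional* is an element of the topological dual $W^*$.

**Definition 2.1** ([10]; see also [11]) Let $M\subseteq W$ be convex. A point $a\in M$ belongs to the *quasi relative interior* $\operatorname{qri}M$ (resp., the *quasi interior* $\operatorname{qi}M$) if $\operatorname{cl}\operatorname{cone}(M-a)$ is a subspace (resp., equals $W$). Equivalently, every functional attaining its maximum over $M$ at $a$ is constant on $M$ (resp., is zero).

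The second form is the usual normal cone description, and "maximum" may be replaced in it by "minimum". Let $P$ be a convex cone containing $\mathbf 0$. A functional $\xi$ attains its minimum over $P$ at $q\in P$ iff $\xi\in P^*$ and $\langle\xi,q\rangle=0$. Hence
$$
\operatorname{qri}P=\{q\in P:\ \langle\xi,q\rangle>0\ \text{ for all }\xi\in P^*\text{ not identically zero on }P\}. \tag{1}
$$
It follows at once that
$$
t\operatorname{qri}P+P\subseteq\operatorname{qri}P,\quad\forall t>0. \tag{2}
$$
By (1), $\operatorname{qri}P$ contains $\operatorname{int}P$. In finite dimension it is nonempty, since it contains the sum of any finite family in $P$ that spans $P-P$. For two such cones, (1) and $(C\times D)^*=C^*\times D^*$ give $\operatorname{qri}(C\times D)=\operatorname{qri}C\times\operatorname{qri}D$.

We use the classical separation theorem in the following form.

**Lemma 2.1** ([16, Theorem 11.3], [17, Theorem 1.1.3]) *Let $G\subseteq W$ be nonempty and convex, with $\mathbf 0\notin G$. If $W$ is finite dimensional or $\operatorname{int}G\ne\emptyset$, then some functional is nonpositive on $G$ and not identically zero on $G$.*

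We turn to the setting of [5]. Let $U,Y,Z$ be spaces, $\emptyset\ne X\subseteq U$, $f:X\times X\to Y$ and $g:X\times X\to Z$, with $f(x,x)=\mathbf 0$ for all $x\in X$. For each $x\in X$, let $C(x)\subseteq Y$ and $D(x)\subseteq Z$ be nonempty closed convex cones, with $C(x)$ pointed and $\operatorname{qri}C(x)\neq\emptyset$. Set
$$
K(x):=\{y\in X:g(x,y)\in D(x)\},\qquad X_0:=\{x\in X:x\in K(x)\},
$$
$$
V:=Y\times Z,\qquad P(x):=C(x)\times D(x),\qquad F(x;y):=(f(x,y),g(x,y)).
$$
A point $x\in X_0$ solves *qr-weak VQEP* if
$$
f(x,y)\notin\operatorname{qri}C(x),\quad\forall y\in K(x).
$$
The set of these points is denoted by $S_{\rm qr}$. With $C(x)\setminus\{\mathbf 0\}$, or a nonempty $\operatorname{qi}C(x)$, in place of $\operatorname{qri}C(x)$, one gets *VQEP* and *q-weak VQEP*, respectively.

**Definition 2.2** ([6]) The map $F(x;\cdot)$ is *generalized $-P(x)$-subconvexlike* on $X$ if the set $\operatorname{cone}F(x;X)-\operatorname{qri}P(x)$ is convex.

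Finally, the *generalized Slater condition* at $x$ is
$$
\mathbf 0\in\operatorname{qri}\,[\operatorname{conv}(g(x,X)-D(x))]. \tag{3}
$$

## 3 Lagrangian Type Optimality Conditions

Fix $x\in X_0$, omit it from the notation for the cones, and write
$$
S:=F(x;X),\qquad E:=S-P,\qquad s_0:=F(x;x)\in S\cap P.
$$
Since $-p=s_0-(s_0+p)$, the extended image $E$ contains $-P$ as well as $S$. We call $\xi=(\theta,\lambda)\in V^*$ a *multiplier* at $x$ if $\xi\le0$ on $E$, or equivalently, if $\xi\in P^*$ and $\xi\le0$ on $S$.

The Lagrangian is $\mathcal L_x(y,\xi):=-\langle\xi,F(x;y)\rangle$. A pair $(x,\xi^*)$ with $\xi^*\in P^*$ is a *saddle point* if
$$
\mathcal L_x(x,\xi)\le\mathcal L_x(x,\xi^*)\le\mathcal L_x(y,\xi^*),\quad\forall (y,\xi)\in X\times P^*.
$$

**Lemma 3.1** *Let $\xi^*=(\theta^*,\lambda^*)$ be a multiplier at $x\in X_0$. Then:*

(i) *$(x,\xi^*)$ is a saddle point of $\mathcal L_x$;*

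(ii) *if (3) holds and $\xi^*$ is not identically zero on $E$, then $\theta^*\ne\mathbf 0$.*

*Proof* (i) For $y\in X$ and $\xi\in P^*$ we have $\mathcal L_x(x,\xi)\le0\le\mathcal L_x(y,\xi^*)$, because $s_0\in P$ and $\xi^*\le0$ on $S$. The choice $(y,\xi)=(x,\xi^*)$ gives $\mathcal L_x(x,\xi^*)=0$.

(ii) If $\theta^*=\mathbf 0$, then $\lambda^*\le0$ on $\operatorname{conv}(g(x,X)-D)$. By (3) and Definition 2.1, $\lambda^*$ vanishes on this set, so $\xi^*$ vanishes on $E$. □

The next theorem contains Theorems 3.2 and 3.3 of [5].

**Theorem 3.1** *Let $x$ solve qr-weak VQEP, or q-weak VQEP, or VQEP with $C\ne\{\mathbf 0\}$. Let $F(x;\cdot)$ be generalized $-P$-subconvexlike on $X$, and suppose that one of the following holds:*

(i) *$V$ is finite dimensional;*

(ii) *$\operatorname{int}P\ne\emptyset$;*

(iii) *$\operatorname{qri}D\ne\emptyset$ and $\mathbf 0\notin\operatorname{qi}(\operatorname{cl}\operatorname{cone}E)$.*

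*Then there is a nonzero $\xi^*=(\theta^*,\lambda^*)\in C^*\times D^*$ such that $(x,\xi^*)$ is a saddle point of $\mathcal L_x$. In cases* (i) *and* (ii), *if (3) holds, one can take $\theta^*\ne\mathbf 0$.*

*Proof* First, $x\in S_{\rm qr}$ for each of the three problems. Indeed, if $\operatorname{qi}C\neq\emptyset$, no nonzero functional is constant on $C$, so $\operatorname{qri}C=\operatorname{qi}C$. If $C\ne\{\mathbf 0\}$, the closed pointed cone $C$ is not a subspace, so $\operatorname{qri}C\subseteq C\setminus\{\mathbf 0\}$.

Put $Q:=\operatorname{qri}P=\operatorname{qri}C\times\operatorname{qri}D$. This set is nonempty under each of (i)–(iii), and $S\cap Q=\emptyset$ because $x\in S_{\rm qr}$. By hypothesis, $G:=\operatorname{cone}S-Q$ is convex. We claim that
$$
\mathbf 0\notin G,\qquad G\subseteq\operatorname{cone}E\subseteq\operatorname{cl}G. \tag{4}
$$
Let $t\ge0$, $s\in S$, $p\in P$ and $q\in Q$.

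- If $ts-q=\mathbf 0$, then (2) gives $s=q/t\in Q$ when $t>0$, and $s_0=q+s_0\in Q$ when $t=0$. Both contradict $S\cap Q=\emptyset$.
- The point $ts-q$ equals $t(s-q/t)\in\operatorname{cone}E$ when $t>0$, and lies in $-P\subseteq E$ when $t=0$.
- The point $t(s-p)$ is the limit, as $\varepsilon\downarrow0$, of $ts-(\varepsilon q+tp)$, which lies in $G$ by (2).

This proves (4).

In cases (i) and (ii), Lemma 2.1 applies to $G$, since $G\supseteq-Q\supseteq-\operatorname{int}P$. By (4), the resulting functional $\xi^*$ is nonpositive on $E$ and not identically zero on $E$. Both conclusions follow from Lemma 3.1.

In case (iii), the set $\operatorname{cl}\operatorname{cone}E=\operatorname{cl}G$ is convex and contains $\mathbf 0$. By Definition 2.1, some $\xi^*\neq\mathbf 0$ attains its maximum over this set at $\mathbf 0$. Thus $\xi^*$ is a multiplier, and Lemma 3.1 (i) applies. □

**Remark 3.1** Theorems 3.2 and 4.1 of [5] are printed with $P(x)$ in the convexity hypothesis. The proof of Theorem 3.2 there uses $-P(x)$, as do Theorem 3.3 and Example 3.1 of that paper. The same proof uses $\mathbf 0\notin\operatorname{qri}C(x)$, that is, $C(x)\neq\{\mathbf 0\}$. The following example shows that both readings are necessary.

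**Example 3.1** Let $Y=Z=\mathbb R$, $D=\mathbb R_+$ and $x=0$.

(a) Let $C=\mathbb R_+$ and $X=\{0,1,2,3\}$, and let $F(0;\cdot)$ take the values $(0,0)$, $(2,-1)$, $(-1,2)$, $(-1,-1)$, in this order. Then $x$ solves all three problems, and $\operatorname{cone}S+\operatorname{qri}P=\mathbb R^2$ is convex. A saddle point requires $\theta,\lambda\ge0$, $2\theta\le\lambda$ and $2\lambda\le\theta$, so $\theta=\lambda=0$.

(b) Let $C=\{0\}$, $X=\mathbb R$ and $F(0;y)=(y,1)$. Then $x$ solves VQEP and $\operatorname{cone}S-\operatorname{qri}P$ is convex. The first saddle point inequality forces $\lambda=0$, and the second forces $\theta=0$.

## 4 Gap Functions and Error Bounds

In this section we adopt the standing assumptions of [5, Section 4]: $U,Y,Z$ are Banach spaces, $X_0\ne\emptyset$, and $(P(x))^*$ has a weakly\* compact base $B(x)$ for every $x\in X_0$. As in [18], a *base* of a cone is a nonempty convex subset, not containing $\mathbf 0$, that meets each ray of the cone exactly once. Define
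$$
\varphi(x,\xi):=\sup_{y\in X}\langle\xi,F(x;y)\rangle,\qquad
\phi(x):=\min_{\xi\in B(x)}\varphi(x,\xi),\qquad x\in X_0.
$$
The minimum is attained because $\varphi(x,\cdot)$ is weakly\* lower semicontinuous on $V^*$.

**Definition 4.1** A function $\psi:X_0\to[0,+\infty]$ is a *gap function* for qr-weak VQEP if its set of zeros is $S_{\rm qr}$. It gives an *error bound* if, for some $\mu>0$, the distance from each $x\in X_0$ to $S_{\rm qr}$ is at most $\mu\psi(x)$.

The first assertion below is a standard fact about ordered spaces (see, for example, [19]). We include its proof.

**Lemma 4.1** *Let $x\in X_0$. Then $\operatorname{int}P(x)\ne\emptyset$. Moreover, if (3) holds at $x$, every nonzero multiplier $(\theta,\lambda)$ at $x$ satisfies $\theta>0$ on $\operatorname{qri}C(x)$.*

*Proof* Strict separation of $\mathbf 0$ from $B(x)$ in the weak\* topology gives $v\in V$ with $\langle\xi,v\rangle\ge1$ for all $\xi\in B(x)$. By uniform boundedness, $\|\xi\|\le R$ on $B(x)$ for some $R>0$. If $\|w\|\le1/R$, then $\langle\xi,v+w\rangle\ge0$ for all $\xi\in B(x)$, hence for all $\xi\in(P(x))^*$. The bipolar theorem gives $v+w\in P(x)$, so $v\in\operatorname{int}P(x)$.

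Consequently, a nonzero multiplier cannot vanish on $E\supseteq-P(x)$, and $\theta\ne\mathbf 0$ by Lemma 3.1 (ii). Since $\operatorname{int}C(x)\neq\emptyset$, the functional $\theta$ is not identically zero on $C(x)$, and (1) applies. □

**Theorem 4.1** *Under the standing assumptions of this section, let $F(x;\cdot)$ be generalized $-P(x)$-subconvexlike on $X$ for each $x\in S_{\rm qr}$.*

(i) *The function $\phi$ is nonnegative on $X_0$ and zero on $S_{\rm qr}$. Every zero of $\phi$ at which (3) holds belongs to $S_{\rm qr}$. In particular, if (3) holds on $X_0$, then $\phi$ is a gap function for qr-weak VQEP.*

(ii) *Let $S_{\rm qr}=\{x^*\}$, and let (3) hold at $x^*$. Suppose that there are $\delta>0$ and $e\in\operatorname{qri}C(x^*)$ such that, for all $x,y\in X_0$,*
$$
f(x,y)+f(y,x)-\delta\|x-y\|^2e\in C(x^*),\qquad g(x,y)+g(y,x)\in D(x^*). \tag{5}
$$
*Then there is $\xi^*=(\theta^*,\lambda^*)\in B(x^*)$ with $\langle\theta^*,e\rangle>0$ such that $r(x):=\varphi(x,\xi^*)^{1/2}$ is a gap function for qr-weak VQEP and*
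$$
\|x-x^*\|\le(\delta\langle\theta^*,e\rangle)^{-1/2}\,r(x),\quad\forall x\in X_0.
$$

*Proof* (i) For $x\in X_0$ and $\xi\in B(x)$ we have $\varphi(x,\xi)\ge\langle\xi,F(x;x)\rangle\ge0$, and $\varphi(x,\xi)=0$ iff $\xi$ is a multiplier at $x$. Hence $\phi\ge0$, and $\phi(x)=0$ iff there is a nonzero multiplier at $x$.

If $x\in S_{\rm qr}$, such a multiplier is constructed in case (ii) of Theorem 3.1, which applies by Lemma 4.1. Conversely, let $(\theta,\lambda)$ be a nonzero multiplier at a point $x$ satisfying (3). Then
$$
\langle\theta,f(x,y)\rangle\le-\langle\lambda,g(x,y)\rangle\le0,\quad\forall y\in K(x),
$$
whereas $\theta>0$ on $\operatorname{qri}C(x)$ by Lemma 4.1. Thus $x\in S_{\rm qr}$.

(ii) By (i), there is a multiplier $\xi^*\in B(x^*)$ at $x^*$. It satisfies $\varphi(x^*,\xi^*)=0$, and $\langle\theta^*,e\rangle>0$ by Lemma 4.1. For $x\in X_0$, the inequality $\langle\xi^*,F(x^*;x)\rangle\le0$ and (5) yield
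$$
\varphi(x,\xi^*)\ \ge\ \langle\xi^*,F(x;x^*)+F(x^*;x)\rangle\ \ge\ \delta\langle\theta^*,e\rangle\|x-x^*\|^2 .
$$
Hence $r$ is well defined, vanishes exactly at $x^*$, and satisfies the stated bound. □

**Remark 4.1** The first condition in (5) is the $C(x^*)$-$e$-strong monotonicity of $-f$ assumed in [5, Theorem 4.1]. The alternative hypotheses (a) and (b) of that theorem are not needed, because (a) always holds by Lemma 4.1. If the cones $C(x)$ are nonzero, VQEP is solvable and $S_{\rm qr}$ is a singleton, then the two problems have the same solution set. Theorem 4.1 then carries over to VQEP, as in [5, Theorem 4.2].

The wording of [5, Theorem 4.1] can be read as imposing (3) only on $S_{\rm qr}$, although its proof uses (3) at an arbitrary zero of $\phi$. We have seen that this weaker assumption suffices for part (ii). It does not make $\phi$ a gap function.

**Example 4.1** Let $U=Y=Z=\mathbb R$, $X=[0,1]$, $C(x)=D(x)=\mathbb R_+$, $f(x,y)=x-y$, $g(x,y)=1-x$ and $B(x)=\{(\theta,\lambda)\in\mathbb R^2_+:\theta+\lambda=1\}$. Then $K(x)=X_0=X$ and $S_{\rm qr}=\{0\}$. The convexity hypothesis holds because $F(x;X)$ is a segment. Condition (3) holds at $0$ because $g(0,X)-D(0)=\,]-\infty,1]$. However, $(0,1)$ is a multiplier at $x=1$, so $\phi(1)=0$ while $1\notin S_{\rm qr}$.

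## 5 Conclusions

Under generalized subconvexlikeness, both saddle point theorems of Li and Mastroeni reduce to the relations (4) and one separation. In finite dimension, or for cones with interior points, the separation is proper, and the Slater condition then makes the objective multiplier nonzero. Under the assumptions of Section 4, the same multiplier gives the gap function and the error bound.

Lemma 4.1 also shows that, in Banach spaces, a gap function for cones with empty interior would need a normalization of the multipliers other than a weakly\* compact base.
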